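\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[section]{algorithm}
\usepackage{hyperref}
\usepackage[a4paper,tmargin=1.45in,bmargin=1.45in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\bigO{\mathcal{O}}
\def\eps{\varepsilon}
\def\smin{\sigma_{\min}}
\def\lmin{\lambda_{\min}}
\def\poly{\mathrm{poly}}
\def\Pol{\mathcal{P}}
\def\Unc{\mathcal{U}}
\def\Good{\mathcal{G}}
\def\Kcon{\mathcal{K}(A)}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{Fast Globality Certificates for Minimizing the\\ Smallest Eigenvalue or Singular Value of a\\ Matrix Polynomial in a Fixed Number of Real Variables}
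\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case cost of globally minimizing the smallest eigenvalue of an $n\times n$ Hermitian matrix polynomial over a cube in $\R^d$, with $d$ fixed. For every $\eta>0$, we give a randomized algorithm that always returns a lower bound and a point attaining that bound to within $\eps$ times a given bound on the norm. Its expected number of bit operations is $n^{\max\{\omega,d\}+\eta}$ times a polynomial in the degree, the input precision, and $\log(1/\eps)$, where $\omega$ is the exponent of matrix multiplication. The same holds for the smallest singular value of any matrix polynomial. Thus, in two variables, global minimization has the same exponent as the best known high-precision algorithms for evaluating the function at one point. For $d\geq 3$, we prove that the exponent $d$ cannot be lowered unless the randomized Strong Exponential Time Hypothesis is false. The distance to uncontrollability and Kreiss constants of stable matrices are two-variable special cases; for the latter, the cost also depends polylogarithmically on the distance to instability. The method rests on a dimension count showing that a nonsingular matrix polynomial has rational approximate inverses of low degree. The results are asymptotic, and we do not claim a practical implementation.
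\end{abstract}

\medskip
\noindent
\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $Q=[-1,1]^d$. The real polynomials in $d$ variables of total degree at most $M$ form the space $\Pol_M$. A matrix of ``dimensions at most $n$'' has at most $n$ rows and columns, and $\smin$ is the last of its singular values. Unless stated otherwise, $c$, $C$, and constants in $\bigO(\cdot)$ are positive, depend only on $d$, and may change from line to line.

\section{Introduction}
Many robustness measures are global minima of eigenvalue or singular value functions of a few real variables. Local minimizers of such functions are usually easy to find. The expensive step is to certify that nothing lower exists.

\subsection{The distance to uncontrollability and Kreiss constants}
The distance from $\dot x=Ax+Bu$ to the nearest uncontrollable system is \cite{Eis84}
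\begin{equation}
\label{eq:dtu}
\tau(A,B)=\min_{z\in\C}\smin\left(\begin{bmatrix}A-zI&B\end{bmatrix}\right).
\end{equation}
The Kreiss constant $\Kcon$, which bounds transient growth, is given by
\begin{equation}
\label{eq:kreiss}
\Kcon^{-1}=\inf_{w(z)>0}\frac{\smin(zI-A)}{w(z)},
\end{equation}
with $w(z)=\mathrm{Re}\,z$ in continuous time and $w(z)=|z|-1$ in discrete time.

In one real variable, a level set of a singular value function can be found from one eigenvalue problem of order $\bigO(n)$ \cite{Bye88}. For \eqref{eq:dtu}, Gu \cite{Gu00} found a level-set test based on an eigenvalue problem of order $2n^2$, and Burke, Lewis, and Overton \cite{BLO04} used it to obtain arbitrary accuracy. The test takes $\bigO(n^6)$ operations with standard dense eigensolvers. The divide-and-conquer version in \cite{GMO06} takes $\bigO(n^4)$ on average and $\bigO(n^5)$ in the worst case. Mitchell \cite{Mit20} obtained the same bounds for \eqref{eq:kreiss}. The recent survey \cite{NP26} notes that no test for \eqref{eq:dtu} by a single eigenvalue problem of order $\bigO(n)$ is known.

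In \cite{Mit21}, Mitchell replaced the large eigenvalue problem by a sweep of the plane with rays. A function of the angle records whether a ray meets the level set, and this function is interpolated adaptively until a sample lands on a zero or the function is resolved. The cost is $\bigO(kn^3)$ for $k$ samples, and the method is very fast in practice. However, \cite{Mit21} gives no bound on $k$, and correctness is conditional on the interpolant being accurate.

\subsection{General eigenvalue and singular value functions}
The approach of \cite{Mit21} is put forward for singular value functions of two real variables in general. More variables appear as soon as a system depends on parameters. For example, the worst distance to instability over $p$ real parameters is a minimum over $p+1$ variables, and the worst distance to uncontrollability is a minimum over $p+2$. We therefore consider
\begin{equation}
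\label{eq:problem}
\lambda_\star=\min_{z\in Q}\lmin(H(z)),
\end{equation}
where $H$ is a polynomial in $d$ real variables with Hermitian $n\times n$ coefficients.

Methods that use Lipschitz or curvature bounds, such as \cite{MYK14}, converge globally, but their worst-case number of evaluations is a power of $1/\eps$. Subspace methods \cite{KMMM18} are effective for large $n$, but their convergence theory does not bound the subspace dimension needed for a global guarantee. Applying real algebraic geometry \cite{BPR06} to $\det(H(z)-\lambda I)$ gives a bound $n^{\bigO(d)}$ with polynomial dependence on $\log(1/\eps)$. Reductions to multiparameter eigenvalue problems lead to operator determinants of order at least $n^d$ \cite{Atk72}.

\subsection{Motivation and contribution of the paper}
The experiments in \cite{Mit21} suggest that a global certificate need not cost much more than a function evaluation. We prove that, as far as the exponent of $n$ is concerned, this is true for every problem \eqref{eq:problem} in two variables. We also determine, conditionally, the exponent in any larger fixed number of variables.

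\begin{theorem}
\label{thm:main}
Fix $d\geq1$ and $\eta>0$. Let $H$ be a Hermitian matrix polynomial of order $n$ and degree at most $D$, with $\|H(z)\|\leq1$ on $Q$ and with dyadic coefficient entries of at most $\nu$ bits. Given $\eps\in(0,\tfrac12)$, a randomized algorithm returns $\gamma\in\R$ and $z\in Q$ such that
\[
\gamma\leq\lambda_\star\leq\lmin(H(z))\leq\gamma+\eps.
\]
The output is always correct, and the expected number of bit operations is at most
\begin{equation}
\label{eq:cost}
C\,n^{\max\{\omega,d\}+\eta}\,\bigl(D+\nu+\log(1/\eps)\bigr)^{C},\qquad C=C(d,\eta).
\end{equation}
Under the same bounds on degree, norm, and bit length, the same holds for $\smin(F(z))$, where $F$ is any complex matrix polynomial of dimensions at most $n$.
\end{theorem}

The randomized Strong Exponential Time Hypothesis (SETH) \cite{IP01} says that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no bounded-error algorithm running in time $\bigO(2^{(1-\delta)N})$.

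\begin{theorem}
\label{thm:lower}
Fix $d\geq3$ and $\eta>0$, and assume randomized SETH. No bounded-error algorithm approximates $\min_Q\smin(F)$ to within $n^{-3}$ in $\bigO(n^{d-\eta})$ bit operations, even for real $F$ of degree one and dimensions at most $n$, with $\|F\|\leq1$ on $Q$ and $\bigO(\log n)$-bit entries. The same holds for \eqref{eq:problem} with degree two and accuracy $n^{-6}$.
\end{theorem}

Since $\omega<3$, the exponents in the two theorems agree for all $d\geq3$. For $d\leq2$, the exponent in \eqref{eq:cost} is that of the fastest known eigensolvers \cite{BGKS23}.

The algorithm replaces one problem of order $n$ by about $r^d$ problems of order about $n/r$, and recurses. This is the accounting of cuttings for hyperplane arrangements \cite{Cha93}, which correspond to diagonal pencils. Cuttings are built by sampling the hyperplanes, but a general matrix polynomial has no such pieces to sample. Our substitute is a rational matrix function $R$ of degree about $r$ such that $\|I-RH\|_F^2=\bigO(n/r)$ on a fixed fraction of any prescribed region. Its existence follows from a dimension count, in the spirit of the polynomial method \cite{GK15}, combined with Forster's scaling \cite{For02}. We then cover the values of $I-RH$ by about $r^d$ polynomial patches. This step uses the subdivision by sizes of derivatives of Yomdin, Gromov, and Bombieri--Pila \cite{Yom87,Gro87,BP89}, arranged so that one application of B\'ezout's theorem counts the patches. On each patch, all near-null vectors of $H$ are close to one subspace of dimension about $n/r$. From \cite{Mit21} we keep the principle that construction of a certificate stops as soon as a sample reveals a level-set point.

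Approximate inverses are constructed in \S\ref{sec:inverse} and patches in \S\ref{sec:patches}. They are combined into a certificate in \S\ref{sec:cert}. We prove Theorem~\ref{thm:main} and treat \eqref{eq:dtu} and \eqref{eq:kreiss} in \S\ref{sec:opt}, prove Theorem~\ref{thm:lower} in \S\ref{sec:lower}, and conclude in \S\ref{sec:conclusion}.

\section{A new approach for approximately inverting a matrix polynomial}
\label{sec:inverse}

\subsection{Setting and computational tools}
Throughout \S\S\ref{sec:inverse}--\ref{sec:cert}, $L$ is an integer exceeding a constant that depends on $d$, and
\[
2\leq r\leq n\leq2^L,\qquad 2^{-L}\leq\eps\leq1,\qquad M=rL,
\]
where $r$ is an integer and $\eps$ is a power of two. We call $H$ \emph{normalized} if it is real symmetric, has degree at most $L$ and dyadic coefficient entries of at most $L^3$ bits, and satisfies $0\preceq H(z)\preceq I$ on $Q$. We write $\poly$ for any quantity bounded by $M^{\bigO(1)}$. In particular, $\poly\leq2^{\bigO(L)}$. Fix $\omega'>\omega$; constant factors in running times may depend on $\omega'$. We use two standard tools.

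\begin{itemize}
\item[(A)] For matrices of order $n$ with $b$-bit entries, exact products cost $n^{\omega'}(b\log n)^{\bigO(1)}$ bit operations. So does a symmetric eigendecomposition whose residual and departure from orthogonality are at most $2^{-b}$ \cite{DDH07,BGKS23,Sha24}. The eigensolver is randomized, but these two errors can be checked by multiplication. We may thus take its output to be always correct and its cost to be an expectation. It also provides singular subspaces, and solutions of linear systems of condition number at most $2^b$, to $b$ bits of backward and forward accuracy, respectively.
\item[(B)] In a fixed number of variables, quantifier elimination, cylindrical decomposition, and finding points of a semialgebraic set take time polynomial in the number, degrees, and bit lengths of the defining polynomials. The number of connected components is polynomial in their number and degrees \cite{BPR06}.
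\end{itemize}
A set is \emph{simple} if it is given by a first-order formula over $\R$ with $\bigO(1)$ variables, of total size $\poly$, and with degrees $\poly$.

\subsection{Sampling and weighting}
We must be able to sample from the part of $Q$ that has not yet been handled, even when it is very small. Put $b=M^{d+1}$ and $N=\dim\Pol_M$.

\begin{lemma}
\label{lem:sample}
Let $\Unc\subset Q$ be simple with $\vol\Unc\geq2^{-dL}$. In expected time $\poly$, one can sample from a distribution $\mu$ on $\Unc\cap2^{-b}\Z^d$ that gives each point probability at most $C2^{-bd}/\vol\Unc$.
\end{lemma}
\begin{proof}
By (B), up to a null set, $\Unc$ is a disjoint union of $\poly$ bands
\[
\{(x',x_d):x'\in\Unc',\ a(x')<x_d<a'(x')\}
\]
with semialgebraic $a,a'$. Split each base $\Unc'$ according to the dyadic size of $a'-a$, and discard sizes below $2^{-CL}$. Treat the resulting subsets of $\R^{d-1}$ recursively in the same way. For $C$ large, at most half of the volume is discarded. What remains is a disjoint union of $\poly$ cylindrical cells. In each cell, all fibers in the $i$th coordinate have length in $[\delta_i,2\delta_i]$ for some $\delta_i\geq2^{-CL}$, so its volume is between $\prod\delta_i$ and $2^d\prod\delta_i$.

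Choose a cell with probability proportional to $\prod\delta_i$. Then choose $x_1,\dots,x_d$ in turn, uniformly among the grid points of the current fiber. The $i$th fiber has at least $2^{b-1}\delta_i$ grid points, which gives the bound.
\end{proof}

Given weights $\pi_z>0$ on a finite set $S$, equip $\Pol_M$ with $\langle f,g\rangle=\sum_{z\in S}\pi_zf(z)g(z)$. For an orthonormal basis $f_1,\dots,f_N$, the \emph{leverage} of $z$ is $\pi_z\sum_af_a(z)^2$. The leverages sum to $N$. The next lemma is an approximate form of Forster's theorem \cite{For02}.

\begin{lemma}
\label{lem:weights}
Let $S\subset Q\cap2^{-b}\Z^d$ with $N\leq|S|\leq\poly$, and suppose that no nonzero element of $\Pol_M$ vanishes at $N$ points of $S$. In time $\poly$, one can find weights in $[2^{-\poly},1]$ for which all leverages are at most $2N/|S|$.
\end{lemma}
\begin{proof}
Start with unit weights. While some leverage exceeds $2N/|S|$, halve the corresponding weight. Let $W$ be the Gram matrix of the monomials and consider
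\[
\det W\Big/\Bigl(\prod_z\pi_z\Bigr)^{N/|S|}.
\]
Each step multiplies the numerator by at most $\mathrm{e}^{-N/|S|}$ and the denominator by $2^{-N/|S|}$. The ratio starts below $2^{\poly}$. By the Cauchy--Binet formula, $\det W$ is at least the product of the $N$ largest weights times the square of a nonzero Vandermonde determinant. That determinant is an integer multiple of $2^{-bMN}$, so the ratio stays above $2^{-2bMN}$. Hence there are only $\poly$ steps.
\end{proof}

\subsection{A rational approximate inverse of low degree}
Set
\[
h=\Bigl\lceil\sqrt{10^3dn/r}\,\Bigr\rceil,\qquad\Gamma=40dn/\eps.
\]
For $f\in\Pol_M$ and $T\in\Pol_{M-L}^{n\times n}$, let $R=T/f$ and
\begin{equation}
\label{eq:good}
\Good=\{z\in Q:\ f(z)\neq0,\ \|I-R(z)H(z)\|_F\leq h,\ \|R(z)\|_F\leq\Gamma\}.
\end{equation}
This set is defined by three scalar polynomial inequalities of degree at most $2M$.

\begin{theorem}
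\label{thm:inverse}
Let $H$ be normalized of order $n$, and let $\Unc\subset Q$ be simple with $\vol\Unc\geq2^{-dL}$. There is a randomized procedure of expected cost $n^{\omega'}\poly$ that, with probability at least $1/200$, returns either a point with $\lmin(H(z))\leq2\eps$ or polynomials $f,T$ with $\poly$-bit coefficients such that
\[
\vol(\Unc\cap\Good)\geq c\vol\Unc.
\]
Any point that it returns satisfies the stated inequality.
\end{theorem}
\begin{proof}
Draw a sample $S$ of $CM^d$ independent points using Lemma~\ref{lem:sample}. The sets of the form \eqref{eq:good} have VC dimension $\bigO(M^d)$. By uniform convergence \cite{VC71}, for $C$ large and with probability at least $0.999$, their empirical frequencies all differ from their $\mu$-measures by at most $1/240$. A nonzero element of $\Pol_M$ vanishes at a $\mu$-random point with probability $\bigO(M2^{dL-b})$, by the Schwartz--Zippel lemma. A union bound over the at most $2^{|S|}$ subsets of $S$ shows that the hypothesis of Lemma~\ref{lem:weights} also holds with probability at least $0.999$. Assume both events. (If the weights are not found within the time bound, the procedure reports failure.)

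Compute $\lmin(H(z))$ to within $\eps/2$ for each $z\in S$. Either we find a point to return, or $H(z)\succeq\eps I$ on $S$. In the latter case, compute the weights of Lemma~\ref{lem:weights} and use the resulting inner product on row vectors of polynomials.

The subspace $\{tH:t\in\Pol_{M-L}^{1\times n}\}$ of $\Pol_M^{1\times n}$ has dimension $n\dim\Pol_{M-L}$, because $\det H\not\equiv0$. Since
\[
\frac{\dim\Pol_{M-L}}{N}=\prod_{i=1}^d\Bigl(1-\frac{L}{M+i}\Bigr)\geq1-\frac dr,
\]
its codimension is at most $dnN/r$. Let $f=\sum_a\pm f_a$ with independent random signs. Choose $T$ to minimize $\sum_z\pi_z\|E(z)\|_F^2$, where $E=fI-TH$. The $i$th row of $E$ is the projection of $fe_i^T$ onto the orthogonal complement of this subspace. The vectors $f_ae_i^T$ form an orthonormal basis, so the expected minimum is the trace of that projection:
\begin{equation}
\label{eq:count}
\mathbb{E}\sum_{z\in S}\pi_z\|E(z)\|_F^2\leq dnN/r.
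\end{equation}

The leverages average $N/|S|$ and are at most twice this. Hence at least a third of them are at least $N/(2|S|)$. At each such point, the Paley--Zygmund inequality gives $\pi_zf(z)^2\geq N/(4|S|)$ with probability at least $1/12$. By \eqref{eq:count}, the expected fraction of points with $\pi_z\|E(z)\|_F^2>100dnN/(r|S|)$ is at most $1/100$. The expected fraction of points with
\[
\pi_zf(z)^2\geq\frac{N}{4|S|}\qquad\text{and}\qquad\|E(z)\|_F^2\leq\frac{400dn}{r}f(z)^2
\]
is therefore at least $\tfrac1{36}-\tfrac1{100}>\tfrac1{60}$. With probability at least $1/120$, the actual fraction is at least $1/120$. At these points $I-RH=E/f$ and $R=(I-E/f)H^{-1}$, so both norm bounds in \eqref{eq:good} hold with a constant factor to spare.

The normal equations for $T$ have order at most $nN$ and condition number at most $2^{\poly}$. By (A), we can compute $f$ and $T$ to $\poly$ bits at cost $n^{\omega'}\poly$, accurately enough that these points still lie in $\Good$. Thus $\mu(\Good)\geq1/240$.

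By Lemma~\ref{lem:sample}, $\Unc\cap\Good$ then contains at least $c2^{bd}\vol\Unc$ grid points. This set meets each line parallel to an axis in $\poly$ intervals. Replacing sums by integrals one coordinate at a time, its volume differs from $2^{-bd}$ times its number of grid points by at most $\poly\cdot2^{-b}$. This is negligible compared with $2^{-dL}$.
\end{proof}

\section{Covering the values of a rational map by polynomial patches}
\label{sec:patches}
A \emph{patch} is a polynomial map $\Psi:Q\to\R^m$ of degree less than $L$ in each variable, whose vector coefficients have norm at most $L^{\bigO(1)}$. This section proves the following result, in which the exact power $M^d$ is essential.

\begin{theorem}
\label{thm:patches}
Let $\Phi=P/q$, where $P\in\Pol_M^m$ and $0\neq q\in\Pol_M$ have $\poly$-bit coefficients and $m\leq4^L$. In expected time $m\cdot\poly$, one can compute a random family of at most $M^dL^{\bigO(1)}$ patches with the following property. For every measurable $\mathcal{A}\subset\{z\in Q:q(z)\neq0,\ \|\Phi(z)\|\leq1\}$, the expected volume of
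\[
\{z\in\mathcal{A}:\ \|\Phi(z)-\Psi(w)\|\leq2^{-L}\text{ for some patch }\Psi\text{ and some }w\in Q\}
\]
is at least $\tfrac12\vol\mathcal{A}-2^{-2dL}$.
\end{theorem}

We move $z$ along $d$ successive arcs. Each move ends on a new hypersurface of degree $ML^{\bigO(1)}$, and the later arcs stay on that hypersurface. The point finally reaches a nondegenerate intersection of $d$ hypersurfaces, and Taylor expansion back along the arcs gives a patch that depends only on this intersection and on a few discrete choices.

\subsection{States and their successors}
We first record a bound for logarithmic derivatives.

\begin{lemma}
\label{lem:logder}
Let $\theta(x)$ be an algebraic function satisfying a nonzero polynomial equation in $(x,\theta)$ of degree at most $\Delta$, and let $K>0$. Outside a set of real $x$ of measure $\bigO(\Delta^3/K)$, all its branches satisfy $|\theta'(x)|\leq K|\theta(x)|$.
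\end{lemma}
\begin{proof}
Take the equation to be squarefree and remove any factor $\theta$. Exclude the points within distance $\delta$ of the $\bigO(\Delta^2)$ zeros of its leading coefficient, constant coefficient, and discriminant in $\theta$. On the disk of radius $\delta$ about a remaining point $x$, each nonconstant branch is holomorphic, has no zeros, and takes each value at most $\Delta$ times. By Bloch's theorem, the image of $\log\theta$ contains a disk of radius $c\delta|\theta'(x)/\theta(x)|$. This radius is at most $2\pi\Delta$, since otherwise $\theta$ would take some value more than $\Delta$ times. Now take $\delta=C\Delta/K$.
\end{proof}

A \emph{state} at stage $i\in\{1,\dots,d+1\}$ consists of polynomials $p_1,\dots,p_{i-1}$ and a vector of rational functions $\Phi$ with common denominator $q$. Let
\[
J=\det(\partial p_j/\partial x_l)_{j,l<i},
\]
with $J=1$ for $i=1$. A point of $\R^d$ is \emph{admissible} if all the $p_j$ vanish there and $Jq$ does not. The only state at stage 1 is the given $\Phi$.

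Let $i\leq d$. If $x_{i+1},\dots,x_d$ are frozen, the admissible points form analytic arcs parameterized locally by $x_i$. Differentiation along these arcs is a rational vector field $X$ with denominator $J$ and $Xx_i=1$. If the state has degrees at most $D_i$, then $X^j\Phi$ is a vector of polynomials of degree $\bigO((j+1)D_i)$ divided by $(Jq)^{2j+1}$.

Let $K=2^{\bigO(L)}$ be a power of two, specified below, and let $L'=\bigO(L^2)$ be an integer with $2^{L'}\geq(8K)^{4L}$. Independently for each state, draw a standard Gaussian vector $g$, rounded to $CL$ bits, and put $\phi=g^T\Phi$. Also draw $\kappa$ uniformly from $2^{CL}$ equally spaced dyadic points of $[\tfrac12,1]$. The \emph{levels} are the numbers $\pm\kappa2^l$ with $0\leq l\leq L'$. The \emph{monitored functions} are
\begin{equation}
\label{eq:monitored}
x_1,\dots,x_i,\qquad\frac{X(Jq)}{Jq},\qquad X^j\phi\ \text{ and }\ \|X^j\Phi\|^2\quad(0\leq j\leq L).
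\end{equation}
For each monitored function $\theta$, level $y$, and power of two $\rho\in[1/K,2]$, define a \emph{successor} state. Its new equation $p_i$ is the numerator of $\theta-y$ written over a power of $Jq$. Its vector of functions is
\[
\Phi'=(\Phi'_0,\dots,\Phi'_{L-1}),\qquad\Phi'_j=\rho^jX^j\Phi/j!,
\]
also written over a power of $Jq$. States with $Jq\equiv0$ are dropped. There are $L^{\bigO(1)}$ states in all, and their degrees are at most $ML^{\bigO(1)}$.

Call $(x_i,\dots,x_d)$ \emph{exceptional} for a state at stage $i$ if, at some admissible point with these last coordinates, the inequality
\begin{equation}
\label{eq:regular}
|X\theta|\leq K|\theta|
\end{equation}
fails for $\theta=Jq$ or for a component $\theta$ of some $X^j\Phi$ with $j<L$. When $x_{i+1},\dots,x_d$ are frozen, each such $\theta$ is an algebraic function of $x_i$ of degree $\poly$ on the admissible arcs, by B\'ezout's theorem. There are $2^{\bigO(L)}$ of these functions. By Lemma~\ref{lem:logder} and Fubini's theorem, we can fix $K$ so that, for every outcome of the random choices,
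\begin{equation}
\label{eq:exceptional}
\vol\{z\in Q:(z_i,\dots,z_d)\text{ is exceptional for some state at some stage }i\}\leq2^{-2dL}.
\end{equation}

\subsection{A one-dimensional sweep}
\begin{lemma}
\label{lem:sweep}
Fix a state at stage $i\leq d$. Let $z$ be an admissible point that is not exceptional, with $|z_i|\leq1$, $|z_j|\leq2^i$ for $j<i$, and $\|\Phi(z)\|\leq a$, where $1\leq a\leq2^L$. With probability at least $1-1/(2d)$, some successor has an admissible point $z'$ with $z'_j=z_j$ for $j>i$ and $|z'_j|\leq2^{i+1}$ for $j\leq i$, such that for some $t\in[-1,1]$,
\[
\|\Phi'(z')\|\leq CL^2a\qquad\text{and}\qquad\Bigl\|\Phi(z)-\sum_{j<L}\Phi'_j(z')t^j\Bigr\|\leq CL^2a\,\frac{8^L}{L!}.
\]
\end{lemma}
\begin{proof}
With probability at least $1-1/(4d)$, the vector $g$ satisfies
\begin{equation}
\label{eq:functional}
\frac{\|X^j\Phi(z)\|}{CL}\leq|X^j\phi(z)|\leq CL\|X^j\Phi(z)\|\qquad(0\leq j\leq L).
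\end{equation}
Freeze $x_{i+1},\dots,x_d$ at their values at $z$. On the admissible arcs, a monitored function $\theta$ has only $\poly$ critical values, since it is constant on each component of $\{X\theta=0\}$. So with probability at least $1-1/(4d)$, no level is a critical value of a monitored function. Assume both events.

By \eqref{eq:regular}, $\|X^j\Phi(z)\|\leq K^ja$ for $j\leq L$. Together with \eqref{eq:functional}, this puts all monitored functions below the top level in modulus at $z$. Follow the arc through $z$ in the direction of increasing $x_i$ until a monitored function first equals a level. Before that happens, the coordinates and $X\log|Jq|$ are bounded, so the arc stays in a compact set of admissible points and can be continued. As $x_i$ is itself monitored, the stopping point $z'$ is reached after a parameter interval $I$ of length $|I|\leq2$.

Suppose that $\theta(z')=y$ is the level reached, and let $p_i$ be the corresponding polynomial. The new Jacobian determinant is $J\cdot Xp_i$. It is nonzero at $z'$ because $X\theta(z')\neq0$. Hence $z'$ is admissible for the successors given by $\theta$ and $y$.

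On $I$, each monitored function either stays in $[-1,1]$, or keeps its sign and varies by at most a factor of two. This gives the bounds on $z'_j$. Let $m_j=\sup_I|X^j\phi|$. If $m_{j+1}>1$, then $X^j\phi$ changes by at least $|I|m_{j+1}/2$ across $I$, and it cannot change by more than $2m_j$. In either case,
\[
|I|\,m_{j+1}\leq4m_j+2.
\]
By induction, $|I|^jm_j\leq4^j(m_0+1)$ for $j\leq L$. Moreover, $m_0\leq CLa$ and
\[
\sup_I\|X^j\Phi\|\leq2\|X^j\Phi(z)\|+1\leq\min\{CLm_j,\ 2K^ja\}+1.
\]
Let $\rho$ be the least power of two that is at least $\max\{|I|,1/K\}$. Either $\rho<2|I|$ or $\rho=1/K$, and in both cases we obtain
\[
\rho^j\sup_I\|X^j\Phi\|\leq CL^2\,8^ja\qquad(0\leq j\leq L).
\]
The first claim follows because $\sum_j8^j/j!$ converges. The second is Taylor's theorem at $z'$, with $t=(z_i-z'_i)/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patches}]
The admissible points of a state at stage $d+1$ are nondegenerate solutions of $p_1=\dots=p_d=0$. By B\'ezout's theorem, there are at most $M^dL^{\bigO(1)}$ of them over all states. The functions of such a state form an array $(\Phi_\alpha)$ of $m$-vectors indexed by $\alpha\in\{0,\dots,L-1\}^d$. At each admissible point $\zeta$, form\[
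\Psi(w)=\sum_\alpha\Phi_\alpha(\zeta)w^\alpha,
\]
rounding each vector coefficient with error at most $4^{-L}$. Keep $\Psi$ if its coefficients have norm at most $2(CL^2)^d$, with $C$ from Lemma~\ref{lem:sweep}. By (B), all of this costs $m\cdot\poly$.

Let $z\in\mathcal{A}$ and apply Lemma~\ref{lem:sweep} at stages $1,\dots,d$. The current point and state at stage $i$ are determined before that state's $g$ and $\kappa$ are drawn. The current point still has the original coordinates $z_i,\dots,z_d$. Thus the probability that some stage fails is at most $\tfrac12$ plus the probability that $z$ lies in the set in \eqref{eq:exceptional}.

If no stage fails, we substitute the $d$ Taylor expansions into one another. Each substitution magnifies errors by at most $\sqrt L$. The resulting patch is kept, and at $w=(t_1,\dots,t_d)$ it approximates $\Phi(z)$ to within $L^{\bigO(1)}(8^L/L!+4^{-L})\leq2^{-L}$. Integrating over $\mathcal{A}$ completes the proof.
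\end{proof}

\section{A globality certificate based on dimension reduction}
\label{sec:cert}

\subsection{One subspace for each patch}
We apply Theorem~\ref{thm:patches} to $\Phi=(I-RH)/h$, viewed as a vector with $m=n^2$ components. The \emph{cell} of a patch $\Psi$ is
\begin{equation}
\label{eq:cell}
\{z\in\Good:\ \|I-R(z)H(z)-h\Psi(w)\|_F\leq h2^{-L}\text{ for some }w\in Q\}.
\end{equation}
After squaring and clearing denominators, the new condition is a single scalar polynomial inequality in $(z,w)$, computable in time $n^2\poly$. So cells are simple sets.

\begin{lemma}
\label{lem:subspace}
For each patch, one can compute at expected cost $n^{\omega'}\poly$ a matrix $V$ with $n$ rows, at most $L^{\bigO(1)}n/r$ independent columns, $\bigO(L)$-bit entries, and singular values in $[\tfrac12,1]$, such that
\[
\dist(v,\range V)\leq3\Gamma\|H(z)v\|+6h2^{-L}
\]
for every $z$ in the cell and every unit vector $v$.
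\end{lemma}
\begin{proof}
Write $h\Psi(w)=\sum_\alpha E_\alpha w^\alpha$. There are $L^d$ coefficients, and $\|E_\alpha\|_F^2\leq L^{\bigO(1)}n/r$. Each therefore has at most $L^{\bigO(1)}n/r$ singular values above $L^{-d}/8$. Collecting the leading left singular vectors, computed by (A), gives an orthogonal projector $\Pi$ of rank at most $L^{\bigO(1)}n/r$ with $\|(I-\Pi)E_\alpha\|\leq L^{-d}/2$. Thus
\[
Y(w)=(I-\Pi)h\Psi(w)\qquad\text{satisfies}\qquad\|Y(w)\|\leq\tfrac12\ \text{ on }Q.
\]

Let $Z$ be the block row of all coefficients of the matrix polynomials $Y(w)^j\Pi$ with $0\leq j<L$. It has at most $L^{2d+1}$ blocks, so its rank is at most $L^{\bigO(1)}n/r$. Compute $Z$ and its singular value decomposition to accuracy $2^{-4L}$, and retain the left singular vectors with singular values above $2^{-3L}$. Scaling these by $\tfrac34$ and rounding gives $V$. It has at most $\operatorname{rank}Z$ columns, and
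\[
\dist\Bigl(\sum_{j<L}Y(w)^ju,\ \range V\Bigr)\leq2^{-L}\|u\|\qquad(w\in Q,\ u\in\range\Pi).
\]

Now let $z$ and $w$ be as in \eqref{eq:cell}. Then $v=h\Psi(w)v+e$ with $\|e\|\leq\Gamma\|H(z)v\|+h2^{-L}$. With $u=\Pi(v-e)$, this reads $(I-Y(w))v=u+e$. Hence
\[
v=\sum_{j<L}Y(w)^ju+\sum_{j\geq L}Y(w)^ju+(I-Y(w))^{-1}e.
\]
As $\|u\|\leq1+\|e\|$, the distance from $v$ to $\range V$ is at most $3\cdot2^{-L}(1+\|e\|)+2\|e\|$, which implies the claim.
\end{proof}

\subsection{Splitting one problem into smaller ones}
One approximate inverse handles only a fraction of the region from which it was sampled. Algorithm~\ref{alg:split} therefore repeats the construction on whatever remains.

\begin{algorithm}[ht]
\caption{Splitting a Normalized Matrix Polynomial}
\label{alg:split}
\begin{algorithmic}[1]
\REQUIRE Normalized $H$ of order $n$, and parameters $r$, $L$, $\eps$.
\ENSURE A point with $\lmin(H(z))\leq2\eps$, or a list of matrices $V$.
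\STATE $\Unc\gets Q$, and start an empty list
\WHILE{some point of $Q$ is not within $2^{-L}$ of $Q\setminus\Unc$ in the maximum norm}
\STATE run the procedure of Theorem~\ref{thm:inverse} on $\Unc$
\IF{it finds a point}
\RETURN that point
\ELSIF{it produces $R=T/f$ with $f\not\equiv0$}
\STATE compute patches for $(I-RH)/h$ by Theorem~\ref{thm:patches}
\STATE append the matrix $V$ of Lemma~\ref{lem:subspace} for each patch
\STATE remove the cells of these patches from $\Unc$
\ENDIF
\ENDWHILE
\RETURN the list
\end{algorithmic}
{\footnotesize\textsc{Note:} \emph{Line 2 is decided exactly by (B). If the loop has not ended after $CL$ passes, the algorithm starts again from line 1.}}
\end{algorithm}

\begin{theorem}
\label{thm:split}
Algorithm~\ref{alg:split} has expected cost $n^{\omega'}\poly$. If it returns a list, the list contains at most $r^dL^{\bigO(1)}$ matrices, each with at most $L^{\bigO(1)}n/r$ columns. In that case, whenever $z_\star\in Q$ and
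\[
\lmin(H(z_\star))\leq\sigma,\qquad2^{-L}\leq\sigma\leq\Gamma^{-2}L^{-5},
\]
some $V$ in the list satisfies $\lmin(V^TH(z_\star)V)\leq16\sigma$.
\end{theorem}
\begin{proof}
At all times, $\Unc$ is the complement in $Q$ of $\poly$ cells, whose degrees and bit lengths obey the same bounds in every pass. So $\Unc$ is simple. While the loop continues, $\Unc$ contains a cube of side $2^{-L}$, up to a null set, so $\vol\Unc\geq2^{-dL}$. Apply Theorem~\ref{thm:inverse}, and then Theorem~\ref{thm:patches} with $\mathcal{A}=\Unc\cap\Good$. If we count the volume as zero once the algorithm has stopped, each pass multiplies the expected volume of $\Unc$ by at most $1-c$. By Markov's inequality, $CL$ passes suffice with probability at least $\tfrac12$. This proves the bounds on cost and size.

Let $v$ be a unit eigenvector for $\lmin(H(z_\star))$, and choose $z$ in a cell with $\|z-z_\star\|_\infty\leq2^{1-L}$. The Markov inequality for derivatives of polynomials gives $\|H(z)-H(z_\star)\|\leq2dL^22^{-L}$. Hence $\|H(z)v\|\leq CL^2\sigma$. As $h\leq\Gamma$, the matrix $V$ of this cell satisfies
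\[
\dist(v,\range V)\leq CL^2\Gamma\sigma\leq\sqrt\sigma.
\]
Let $Vy$ be the orthogonal projection of $v$ onto $\range V$. Then $\|y\|\geq\|Vy\|\geq\tfrac12$. Since $0\preceq H(z_\star)\preceq I$, we also have $\|H(z_\star)^{1/2}Vy\|\leq2\sqrt\sigma$. The Rayleigh quotient of $y$ for $V^TH(z_\star)V$ is thus at most $16\sigma$.
\end{proof}

\begin{remark}
The last assertion uses only Lemma~\ref{lem:subspace} and the exact stopping test. An unlucky sample can delay the algorithm, but it cannot produce a false certificate.
\end{remark}

\subsection{The recursive certificate}
The polynomials $V^THV$ are again positive semidefinite on $Q$ and have no larger degree, so the construction can be iterated.

\begin{theorem}
\label{thm:cert}
Fix $d$ and $\eta>0$. Let $H$ be as in Theorem~\ref{thm:main}, and suppose in addition that it is real and positive semidefinite on $Q$. At expected cost \eqref{eq:cost}, one can either find $z\in Q$ with $\lmin(H(z))\leq\eps$ or correctly conclude that $H(z)$ is nonsingular for all $z\in Q$.
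\end{theorem}
\begin{proof}
We may assume that $n\geq2$ and that $\eps$ is a power of two. Fix an integer $\ell\geq1$, and put $r=\lceil n^{1/\ell}\rceil$ and $\eps'=4^{-\ell}\eps/2$. Choose an integer $L=\bigO(D+\nu+\ell+\log(n/\eps))$, at least as large as this sum, such that
\[
16^\ell2^{-L}\leq\bigl(\eps'/(40dn)\bigr)^2L^{-5}.
\]
Build a tree with root $H$. At a node $\widehat H$ of depth less than $\ell$ and order at least $r$, run Algorithm~\ref{alg:split} with tolerance $\eps'$. Unless it returns a point, create the children $V^T\widehat HV$, omitting empty ones. These products are computed exactly. Each level adds $\bigO(L)$ bits to the entries, so all nodes are normalized.

At every other node, decide whether $\det(\widehat H(z)-\lambda I)=0$ has a solution with $z\in Q$ and $\lambda\leq\eps'$. By (B), this takes time polynomial in $L$ and the order of $\widehat H$. If there is a solution, round it to a dyadic point with $\lmin(\widehat H(z))\leq2\eps'$.

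We have $\lmin(\widehat H(z))\leq4\lmin(V^T\widehat H(z)V)$. So a point found at any node satisfies $\lmin(H(z))\leq2\cdot4^\ell\eps'=\eps$. Conversely, suppose that $H(z_\star)$ is singular and that no call of Algorithm~\ref{alg:split} returns a point. Applying Theorem~\ref{thm:split} with $\sigma=16^i2^{-L}$ at depth $i$, we reach an unsplit node with $\lmin(\widehat H(z_\star))\leq16^\ell2^{-L}\leq\eps'$. A point is found there. Hence, if no point is found at all, $H$ is nonsingular on $Q$.

At depth $i$ there are at most $(r^dL^C)^i$ nodes, each of order at most $n(L^C/r)^i$. Unsplit nodes have order at most $rL^{\bigO(\ell)}$. Since $r^\ell\leq2^\ell n$, the total expected cost is at most
\[
r^{\bigO(1)}L^{\bigO(\ell)}\sum_{i=0}^{\ell}r^{di}\Bigl(\frac{n}{r^i}\Bigr)^{\omega'}
\leq n^{\max\{\omega',d\}+\bigO(1/\ell)}L^{\bigO(\ell)}.
\]
The constant in $\bigO(1/\ell)$ depends only on $d$. Take $\omega'=\omega+\eta/3$, take $\ell$ so large that this term is at most $\eta/3$, and absorb powers of $\log n$ into $n^{\eta/3}$.
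\end{proof}

\section{Using the certificate for global minimization}
\label{sec:opt}

\subsection{Smallest eigenvalues and singular values}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Replace $H$ by its real symmetric representation of order $2n$, which has the same eigenvalues. Let $\delta\in[\eps/8,\eps/4]$ be a power of two. For dyadic $\gamma\in[-3,3]$, apply Theorem~\ref{thm:cert} to $(H-\gamma I)^2/16$ with tolerance $\delta^2/16$. There are two possible outcomes. We may find $z$ at which $H(z)$ has an eigenvalue within $\delta$ of $\gamma$, so that $\lmin(H(z))\leq\gamma+\delta$. Otherwise, $\gamma$ is not an eigenvalue of $H(z)$ for any $z\in Q$. If $\gamma<\lmin(H(0))$, the second outcome implies $\gamma<\lambda_\star$, since $Q$ is connected.

Start with $z=0$, $\gamma_-=-1$, and $\gamma_+\in[\lmin(H(0)),\lmin(H(0))+\delta]$. We maintain
\[
\gamma_-\leq\lambda_\star\leq\lmin(H(z))\leq\gamma_+.
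\]
While $\gamma_+-\gamma_->4\delta$, test the midpoint $\gamma$. It is below $\lmin(H(0))$, because $\gamma<\gamma_+-2\delta$ and $\gamma_+$ never increases. If a point is found, store it and set $\gamma_+=\gamma+\delta$. Otherwise, set $\gamma_-=\gamma$. Each test multiplies the gap by at most $\tfrac34$, so $\bigO(\log(1/\eps))$ tests suffice.

For singular values, apply this with accuracy $\eps^2/4$ to the smaller of $F^*F$ and $FF^*$, which is a polynomial in the real variables $z$. Then take the square root of $\max\{\gamma_-,0\}$, rounded down.
\end{proof}

\subsection{Adapting the method to $\tau(A,B)$ and $\Kcon$}
\begin{corollary}
Fix $\eta>0$. Let $A$ have order $n$, let $B$ have at most $n$ columns, and let their entries be dyadic with at most $\nu$ bits. Below, $C$ depends only on $\eta$.
\begin{itemize}
\item[(i)] If $\|A\|,\|B\|\leq1$, then $\tau(A,B)$ can be computed with absolute error $\eps\in(0,\tfrac12)$ in $Cn^{\omega+\eta}(\nu+\log(1/\eps))^C$ expected bit operations.
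\item[(ii)] Suppose we are given $\beta\in(0,\tfrac12]$ such that $\|A\|\leq1/\beta$ and $\smin(zI-A)\geq\beta$ whenever $w(z)\geq0$. Then either version of $\Kcon$ can be computed with relative error $\eps\in(0,\tfrac12)$ in $Cn^{\omega+\eta}(\nu+\log(1/(\beta\eps)))^C$ expected bit operations.
\end{itemize}
\end{corollary}
\begin{proof}
For a unit vector $u$, the norm of $u^*(A-zI)$ is smallest at $z=u^*Au$. So \eqref{eq:dtu} has a minimizer with $|z|\leq1$, and (i) follows from Theorem~\ref{thm:main} after scaling.

For (ii), we may take $\beta$ and $\eps$ to be powers of two. Put $\varrho=1/(\beta\eps)$. The ratio in \eqref{eq:kreiss} is at least 1 when $w(z)\leq\beta$ and at least $1-\eps$ when $|z|\geq\varrho$. Let $\gamma_\star$ be its minimum over the rectangle $[\beta,\varrho]\times[-\varrho,\varrho]$ in continuous time, or over $\{\beta\leq w(z)\leq\varrho\}$ in discrete time. Then $\gamma_\star\geq\beta/\varrho$, and since $\Kcon\geq1$,
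\[
(1-\eps)\min\{1,\gamma_\star\}\leq\Kcon^{-1}\leq\min\{1,\gamma_\star\}.
\]
For $\gamma\in[0,1]$, the minimum over this region of the smallest eigenvalue of
\[
(zI-A)^*(zI-A)-\gamma^2w(z)^2I
\]
has the sign of $\gamma_\star-\gamma$ and modulus at least $\beta^2|\gamma_\star^2-\gamma^2|$. In continuous time, this matrix is a quadratic polynomial on a rectangle. In discrete time, it becomes a polynomial on two rectangles after substituting $z=\pm\rho(1+\mathbf{i}t)/(1-\mathbf{i}t)$, with $|t|\leq1$, and multiplying by $1+t^2$. Bisection on $\gamma$, using Theorem~\ref{thm:main} with accuracy $(\beta\eps)^{\bigO(1)}$ after rescaling, gives relative error $\bigO(\eps)$. If a sign is not resolved, the current $\gamma$ is already accurate enough. Finally, rescale $\eps$ by a constant.
\end{proof}

\section{A matching lower bound in three or more variables}
\label{sec:lower}
We use Williams's splitting of a satisfiability instance into lists of partial assignments \cite{Wil05}. Each real variable selects one item from a list by making a diagonal block singular.

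\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\eta<1$. Take a $k$-CNF formula with $N$ variables and $p=N^{\bigO(k)}$ clauses, padded so that $d$ divides $N$. Split the variables into $d$ equal groups, each with $m=2^{N/d}$ assignments. Let $a_{ijl}=0$ if assignment $j$ of group $i$ satisfies clause $l$, and let $a_{ijl}=1$ otherwise. The formula is satisfiable exactly when there are $j_1,\dots,j_d$ with $\prod_ia_{ij_il}=0$ for all $l$.

Consider vectors with one coordinate $s$ and coordinates $u_{ijl}$ for $1\leq i\leq d$, $1\leq j\leq m$, and $1\leq l\leq p$. Abbreviate $s_{0l}=s$ and $s_{il}=\sum_ja_{ijl}u_{ijl}$. Let the rows of $F(x_1,\dots,x_d)$ be the linear forms
\begin{equation}
\label{eq:rows}
(mx_i-j)u_{ijl},\qquad\sum_ju_{ijl}-s_{i-1,l},\qquad s_{dl},
\end{equation}
for all values of the free indices. This is a tall matrix polynomial of degree one with $n=\Theta(pm)$ rows, and $\|F\|=\bigO(n)$ on $Q$.

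If $j_1,\dots,j_d$ satisfy the formula, take $x_i=j_i/m$, $s=1$, and $u_{ij_il}=s_{i-1,l}$, with all other coordinates zero. This is a nonzero null vector.

Suppose instead that the formula is unsatisfiable. Let $x\in Q$, and let a unit vector make all the forms \eqref{eq:rows} at most $\delta$ in modulus. Let $j_i\in\{1,\dots,m\}$ be nearest to $mx_i$. The first set of rows gives $|u_{ijl}|\leq2\delta$ for $j\neq j_i$. The second set then gives
\[
u_{ij_il}=s_{i-1,l}+\bigO(m\delta),\qquad s_{il}=a_{ij_il}\,s_{i-1,l}+\bigO(m\delta).
\]
Some clause $l$ has $a_{ij_il}=1$ for all $i$. For this clause, the third set of rows yields $s=\bigO(m\delta)$. Hence every coordinate is $\bigO(m\delta)$, and so $\delta\geq cn^{-3/2}$.

Divide $F$ by a power of two of size $\Theta(n)$ so that $\|F\|\leq1$ on $Q$. Its minimal smallest singular value is now either zero or at least $cn^{-5/2}$. For large $n$, accuracy $n^{-3}$ separates these cases, as does accuracy $n^{-6}$ for $H=F^TF$. Each column of $F$ has $\bigO(p)$ nonzero entries, so both inputs can be written down in time $n^2N^{\bigO(k)}$. An $\bigO(n^{d-\eta})$ algorithm would thus solve $k$-SAT in time $2^{(1-\eta/d)N}N^{\bigO(k)}$ for every $k$, contradicting randomized SETH.
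\end{proof}

\section{Concluding remarks}
\label{sec:conclusion}
In a fixed number $d$ of real variables, the smallest eigenvalue or singular value of a matrix polynomial can be globally minimized over a cube with exponent $\max\{\omega,d\}$ in the dimension and polylogarithmic dependence on the accuracy. No assumption on eigenvalue multiplicities or on the set of minimizers is needed. Under randomized SETH, the two-variable setting of \cite{Mit21} is exactly the last one in which global minimization can have the exponent of matrix multiplication.

The powers of $\log(n/\eps)$ in our bounds are large, and the algorithm uses exact real algebraic geometry on small subproblems. It is not intended to compete with \cite{Mit21} at practical sizes, and our results do not bound the number of samples used by that method. The least-squares construction in Theorem~\ref{thm:inverse} seems the part most likely to be useful in practice. Two questions remain open here: whether the method can be made deterministic, and whether the same exponents hold for minimizing an interior eigenvalue. The latter appears to require tracking inertia through the reductions.

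\end{document}
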